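# How Many Agents Must Be Observed? Minimax Optimal Mean Embedding $Q$-Iteration for Mean-Field Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In mean-field reinforcement learning, a controller learns from $n$ transitions of a population, each seen through $N$ sampled agents. Wang, Yang and Wang (2020) bound the statistical error of kernel fitted $Q$-iteration by $n^{-bc/(2bc+2)}+(\log N/N)^{hc/(2c+6)}$. Here $b$, $c$ and $h$ measure the eigenvalue decay, the regularity of the Bellman backups and the smoothness of the kernel. We prove that the minimax error is of order
$$n^{-\frac{bc}{2(bc+1)}}+N^{-\min\{h,2\}/2}+(N\log n)^{-1/2}$$
for all $n$ and $N$ and every $h\in(0,3]\setminus\{2\}$. At $h=2$ our bounds differ by at most a factor $\log N$. The rate is attained by a fitted $Q$-iteration that debiases the maximum in the Bellman operator. That maximum is also the source of the last term, which no algorithm avoids even for linear and Gaussian kernels. For these kernels, $n^{bc/(bc+1)}/\log n$ observed agents suffice to match the rate of full observation, and in the worst case this many are necessary.

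## 1 Introduction

Multi-agent reinforcement learning (MARL) is hard in large systems because the joint state space grows exponentially with the number of agents. When the agents are exchangeable, the joint state can be replaced by their distribution, called the mean-field state. In applications this distribution is known only through a survey of some of the agents. A learner thus has two resources: the number $n$ of recorded transitions, and the number $N$ of agents surveyed in each.

Wang et al. (2020) study this problem for a central controller and a continuous agent state space. Their algorithm, MF-FQI, embeds empirical distributions in a reproducing kernel Hilbert space (RKHS) and runs fitted $Q$-iteration. Their main theorem bounds the statistical error of the learned policy by a multiple of
$$n^{-\frac{bc}{2(bc+1)}}+\Bigl(\frac{\log N}{N}\Bigr)^{\frac{hc}{2(c+3)}},\tag{1.1}$$
where $b>1$, $c\in[1,2]$, and $h\le1$ is the Hölder exponent of the kernel feature map. The exponent of $N$ is at most $1/5$. We ask what the best possible dependence on $N$ is.

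Sampling agents causes two errors. The current state is a noisy covariate, as in regression. The next state enters through a maximum over actions, so its noise does not average out across transitions. For smooth kernels, the second error turns out to determine how many agents must be observed.

**Our Contribution.** (i) We propose debiased MF-FQI. Under the kernel assumption of Wang et al. (2020), it improves the second term of (1.1) to $N^{-h/2}$. For linear and Gaussian kernels, the two examples in that paper, it attains $N^{-1}+(N\log n)^{-1/2}$. This is below the error $N^{-1/2}$ with which a single state can be estimated. All iterations use the same batch. (ii) We prove matching lower bounds for every algorithm, on instances with two actions, bounded concentration coefficients and no approximation error. (iii) We locate the resulting phase transitions, logarithms included.

**Related Works.** The closest work is Wang et al. (2020). We know of no improvement of (1.1) in their model, and of no lower bound in $N$. In other mean-field models, Anand et al. (2024) obtain an optimality gap $\tilde O(N^{-1/2})$ by subsampling $N$ agents, and Makkar et al. (2026) obtain a Nash gap $O(n^{-1/2}+N^{-1/2})$ for offline games with a finite model class.

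The regression step is two-stage distribution regression (Szabó et al., 2016; Fang et al., 2020; Bachoc et al., 2023). That literature asks how large $N$ must be to reach the rate $n^{-bc/(2bc+2)}$ of Caponnetto and De Vito (2007). The table compares the answers for the Gaussian kernel in the example $b=2$, $c=3/2$ of Bachoc et al. (2023).

| Work | Problem | Sufficient $N$ |
|---|---|---|
| Wang et al. (2020) | control | $n^{9/4}\log n$ |
| Szabó et al. (2016) | regression | $n^{5/4}\log n$ |
| Bachoc et al. (2023) | regression | $n^{7/8}$ |
| This paper | both | $n^{3/4}/\log n$, necessary for control |

The expression $N^{-1}+(N\log n)^{-1/2}$ is known from the estimation of binomial mixing distributions (Tian et al., 2017; Vinayak et al., 2019). One of our lower bounds places their moment-matching construction inside a Bellman equation.

Our upper bound draws on several known ideas. Lepski et al. (1999) and Cai and Low (2011) estimate a nonsmooth functional through an approximation that can be debiased. Zhou et al. (2022) and Koltchinskii and Li (2023) debias by Taylor expansion, the latter with split samples. Multilevel Monte Carlo (Giles, 2008) is applied to maxima by Giles and Goda (2019) and to Bellman backups by Pla et al. (2026). Our loss combines double sampling (Baird, 1995) with a norm constraint, as in Loh and Wainwright (2012). The new ingredient is a product of Taylor expansions over levels. It fits within a hard budget of $N$ agents and can be controlled uniformly over an RKHS ball.

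**Notations.** We write $\mathcal M(X)$ for the probability distributions on $X$, $\delta_x$ for a point mass, and $[x]_\tau$ for $x$ clipped to $[-\tau,\tau]$. The norms of $L_1(\xi)$ and $L_2(\nu)$ are $\|\cdot\|_{1,\xi}$ and $\|\cdot\|_\nu$. Hilbert and operator norms are $\|\cdot\|$, and the Euclidean norm is $|\cdot|$. The derivative along a constant vector $v$ is $\partial_v$. The constant $C$ may change between lines and never depends on $n$, $N$, the number of iterations or the confidence level.

## 2 Mean-Field MARL via Debiased Mean Embedding

We recall the model, grade kernels by smoothness, and then describe the algorithm.

### 2.1 Mean-Field MARL

Let $\mathcal S$ be a Polish space and $\mathcal A$ a set of $A$ actions. A configuration is a pair $\omega=(a,p)\in\mathcal A\times\mathcal M(\mathcal S)$. It produces a random reward $r$ with $|r|\le R_{\max}$ and a random next state $p'\sim P(\cdot\mid\omega)$. A policy maps $\mathcal M(\mathcal S)$ to $\mathcal M(\mathcal A)$.

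For a discount factor $\gamma\in(0,1)$, let $Q^\pi$ be the action-value function of $\pi$, and put $Q_{\max}=R_{\max}/(1-\gamma)$. The optimal function $Q^*$ is the fixed point of
$$TQ(\omega)=\mathbb E\bigl[r+\gamma\max_aQ(a,p')\mid\omega\bigr].$$

The batch comes from $n$ independent transitions $(a_i,p_i,r_i,p_i')$ with $(a_i,p_i)\sim\nu$. The learner sees $a_i$, $r_i$, $N$ draws from $p_i$ and $N$ draws from $p_i'$. All draws are independent given the transitions. The loss of a policy is $\|Q^*-Q^\pi\|_{1,\xi}$ for a fixed distribution $\xi$ of configurations.

### 2.2 Mean Embedding

Given a kernel $k$ on $\mathcal A\times\mathcal S$, embed a configuration as $\mu_{(a,p)}=\int k(\cdot,(a,s))\,dp(s)\in\mathcal H(k)$. Let $\mathcal X_a=\{\mu_{(a,p)}:p\in\mathcal M(\mathcal S)\}$. Let $K$ be a kernel on $\bigcup_a\mathcal X_a$ with RKHS $\mathcal H$. We write $\varphi(\omega)=K(\cdot,\mu_\omega)$, and $f(\omega)=\langle f,\varphi(\omega)\rangle$ for $f\in\mathcal H$.

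**Assumption 2.1 (Smoothness of Kernels).** Both kernels are continuous and bounded by $\varsigma$. There are $h\in(0,3]$ and $L>0$ with the following property. For each $a$ and $x\in\mathcal X_a$, there are $j$-linear maps $\mathsf D_x^j:\mathcal H(k)^j\to\mathcal H$, $1\le j<h$, of norm at most $L$, such that
$$\Bigl\|K(\cdot,y)-K(\cdot,x)-\sum_{1\le j<h}\mathsf D_x^j[y-x,\dots,y-x]\Bigr\|\le L\|y-x\|^h\qquad\text{for all }y\in\mathcal X_a.$$

For $h\le1$ the sum is empty, and this is the Hölder condition of Wang et al. (2020). The linear kernel $\langle x,y\rangle$ satisfies the assumption with $h=3$. So does the Gaussian kernel $\exp(-\|x-y\|^2/\sigma_0^2)$, because its feature map
$$x\mapsto e^{-\|x\|^2/\sigma_0^2}\bigl((2/\sigma_0^2)^{j/2}x^{\otimes j}/\sqrt{j!}\bigr)_{j\ge0}$$
has derivatives of every order that are bounded on bounded sets.

### 2.3 Debiased Mean-Field Fitted $Q$-Iteration

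The iterates lie in $\mathbb B=\{f\in\mathcal H:\|f\|\le B\}$, and $f$ represents $Q_f=[f]_{Q_{\max}}$. All tuning parameters are set in §3. Let $\boldsymbol\varphi(p)=(\varphi(a,p))_a\in\mathcal H^A$. For $\mathbf u\in\mathcal H^A$, let $f[\mathbf u]=(\langle f,u_a\rangle)_a\in\mathbb R^A$. Then
$$V_f(p):=\max_aQ_f(a,p)=\mathsf m\bigl(f[\boldsymbol\varphi(p)]\bigr),\qquad\mathsf m(z)=\bigl[\max_az_a\bigr]_{Q_{\max}}.$$

**Regression Targets.** Consider one transition. Let the pilot $\mathbf w$ be the value of $\boldsymbol\varphi$ at the empirical distribution of the first $\lfloor N/2\rfloor$ next-state agents. The target is
$$y_f=r+\gamma\bigl(\mathsf m(f[\mathbf w])+\Delta_f\bigr).\tag{2.1}$$
For $h\le1$ we take $\Delta_f=0$. For $h>1$ we build the correction $\Delta_f$ in three steps.

First, smooth the maximum. Let $U\in\mathbb R^A$ have independent coordinates with density $\frac3{2\pi}(\sin t/t)^4$, and put
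$$F(z)=\mathbb E\,\mathsf m\bigl(z+4\sqrt A\,U/W\bigr).$$

Second, put $m_\ell=2^\ell m_0$. From the remaining next-state agents, take $J_\ell$ blocks of size $2m_\ell$ for each level $\ell\ge0$. All blocks are disjoint, and only finitely many $J_\ell$ are nonzero. Within a block, let $\hat p_m$ be the empirical distribution of its first $m$ agents, and let
$$\mathbf u_m=2\boldsymbol\varphi(\hat p_{2m})-\boldsymbol\varphi(\hat p_m).$$
The $i$-th block of level $\ell$ yields the increment
$$\mathbf v_{0,i}=\mathbf u_{m_0}-\mathbf w,\qquad\mathbf v_{\ell,i}=\mathbf u_{m_\ell}-\mathbf u_{m_{\ell-1}}\quad(\ell\ge1).$$

Third, expand $F$ around the pilot, once for each level:
$$\hat F_f=\Bigl[\Bigl(\prod_{\ell\ge0}\sum_{j=0}^{J_\ell}\frac1{j!}\prod_{i=1}^j\partial_{f[\mathbf v_{\ell,i}]}\Bigr)F\Bigr]\bigl(f[\mathbf w]\bigr),\qquad\Delta_f=\bigl[\hat F_f-\mathsf m(f[\mathbf w])\bigr]_\tau.\tag{2.2}$$
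The idea is that each factor acts, in expectation, almost as a translation. The translations telescope from $f[\mathbf w]$ to $f[\boldsymbol\varphi(p')]$.

**Regression Step.** Take two disjoint groups of $\lfloor N/2\rfloor$ current-state agents from transition $i$. Let $\hat\omega_i^1,\hat\omega_i^2$ be the resulting empirical configurations. The update of $f$ is
$$f^+\in\operatorname*{argmin}_{f'\in\mathbb B}\ \frac1n\sum_{i=1}^n\bigl(f'(\hat\omega_i^1)-y_{f,i}\bigr)\bigl(f'(\hat\omega_i^2)-y_{f,i}\bigr)+\lambda\|f'\|^2.\tag{2.3}$$
The minimum is attained in the span of the $2n$ observed features, so (2.3) is a finite-dimensional trust-region problem.

> **Algorithm 1 (Debiased MF-FQI).**
> 1. Form the pilots, increments and empirical configurations. Set $f_0=0$.
> 2. For $j=0,\dots,\kappa-1$, compute the targets (2.1) for $f_j$ and set $f_{j+1}=f_j^+$.
> 3. Return a greedy policy $\pi_\kappa$ for $Q_{f_\kappa}$.

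## 3 Main Results

We first reduce the loss to the error of one iteration, then bound that error, and finally show that the bound is optimal.

**Assumption 3.1 (Concentration Coefficients).** Start from $\omega_0\sim\xi$ and follow any sequence of policies. For each $\ell\ge1$, the law of $\omega_\ell$ has a density with respect to $\nu$ whose $L_2(\nu)$ norm is at most $\chi_\ell$. Moreover, $\sum_{\ell\ge1}\ell\gamma^{\ell-1}\chi_\ell\le\Phi/(1-\gamma)^2$.

This is the condition used in the proofs of Wang et al. (2020), whose displayed statement interchanges the two distributions. The next reduction is standard (Munos and Szepesvári, 2008; Farahmand et al., 2010; Wang et al., 2020).

**Proposition 3.2 (Error Propagation).** Under Assumption 3.1,
$$\|Q^*-Q^{\pi_\kappa}\|_{1,\xi}\le\frac{2\gamma\Phi}{(1-\gamma)^2}\max_{j<\kappa}\|Q_{f_{j+1}}-TQ_{f_j}\|_\nu+\frac{4\gamma^{\kappa+1}Q_{\max}}{1-\gamma}.$$

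*Proof.* Deferred to §B.1.

**Assumption 3.3 (Eigenvalue Decay).** The nonzero eigenvalues $t_1\ge t_2\ge\cdots$ of $\mathcal C=\mathbb E_\nu[\varphi\otimes\varphi]$ satisfy $t_j\le\beta j^{-b}$, where $b>1$.

Fix $c\in[1,2]$ and $R>0$, and define
$$\mathcal F(\mathcal C,R)=\{\mathcal C^{(c-1)/2}g:\|g\|\le R\},\qquad\psi(f)=\inf_{f^\circ\in\mathcal F(\mathcal C,R)}\|TQ_f-f^\circ\|_\nu,\qquad\psi_T=\max_{j<\kappa}\psi(f_j).$$
Wang et al. (2020) assume that the projection onto $\mathcal H$ of the backup of each iterate lies in $\mathcal F(\mathcal C,R)$. In that case $\psi_T$ is their approximation error, evaluated along our iterates.

Our rate is
$$\Xi=n^{-\rho}+\varepsilon_N+\frac1{\sqrt{N\log n}},\qquad\rho=\frac{bc}{2(bc+1)},\qquad\varepsilon_N=\begin{cases}N^{-h/2},&h<2,\\N^{-1}\log N,&h=2,\\N^{-1},&h>2.\end{cases}\tag{3.1}$$
Set $B=\max\{1,R\varsigma^{(c-1)/2}\}$, so that $\mathcal F(\mathcal C,R)\subseteq\mathbb B$, and set $\lambda=\Xi^{2/c}$. For $h>1$, also set $\iota=(1-2\rho)/4$ and
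$$\begin{gathered}D=\min\{\log n,\ 1/(N\varepsilon_N^2)\},\qquad W=\theta\sqrt{ND},\qquad\tau=n^\iota/W,\\ m_0=\lceil N/D\rceil,\qquad J_0=\lfloor D/16\rfloor,\qquad J_\ell=\lfloor\Theta Wm_\ell^{-h/2}\rfloor\quad(\ell\ge1).\end{gathered}\tag{3.2}$$
Note that $1/W\le\Xi/\theta$. The constants $\Theta$ and $\theta$ are fixed in §C. They, and the constants in the next two theorems, depend only on $h,L,\varsigma,\beta,b,c,R,Q_{\max}$ and $A$.

If $\min\{n,N\}$ is below a suitable constant, we set all iterates to zero, and the bounds below are trivial. Otherwise $\Xi\le1$ and, for $h>1$, we have $1\le D\le N$ and $W\ge1$.

**Theorem 3.4 (Uniform One-Step Error).** Let Assumptions 2.1 and 3.3 hold, and let $n,N\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
$$\|Q_{f^+}-TQ_f\|_\nu\le\psi(f)+C\log(e/\delta)\,\Xi\qquad\text{for all }f\in\mathbb B.$$

*Proof.* Deferred to §B.2.

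Uniformity in $f$ is what allows the batch to be reused, since every iterate depends on it. The choice $f=0$ gives a bound for distribution regression.

**Theorem 3.5 (Guarantee of Debiased MF-FQI).** Under Assumptions 2.1, 3.1 and 3.3, with probability at least $1-\delta$, for every $\kappa\ge1$,
$$\|Q^*-Q^{\pi_\kappa}\|_{1,\xi}\le\frac{2\gamma\Phi}{(1-\gamma)^2}\bigl(C\log(e/\delta)\,\Xi+\psi_T\bigr)+\frac{4\gamma^{\kappa+1}Q_{\max}}{1-\gamma}.$$

*Proof.* Apply Theorem 3.4 to each $f_j$ and insert the result in Proposition 3.2. ∎

This has the form of the main theorem of Wang et al. (2020), with (1.1) replaced by $\Xi$. Our constant depends on $A$, while their bound shows $A$ only in a logarithm. However, Assumption 3.1 already forces $A\le\Phi^2$. Indeed, the policy that picks the action least likely under $\nu(\cdot\mid p)$ puts all its mass on a set of $\nu$-measure at most $1/A$. Hence $\chi_\ell\ge\sqrt A$ for every $\ell$.

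For the lower bound, let $\mathfrak P$ be the set of reward laws, transitions and sampling distributions with $R_{\max}=1$ such that:

- Assumption 3.1 holds with $\Phi=6$;
- $\alpha\le j^bt_j\le\beta$ for all $j$;
- for every measurable $Q$ with $|Q|\le Q_{\max}$, the backup $TQ$ agrees $\nu$-almost everywhere with an element of $\mathcal F(\mathcal C,R)$.

In particular, $\psi_T=0$ on $\mathfrak P$.

**Theorem 3.6 (Minimax Lower Bound).** Fix $b>1$, $c\in[1,2]$, $\gamma\in(0,1)$ and $A=2$. There exist a space $\mathcal S$, a universal kernel $k$, and for each $h\in(0,2)$ a kernel $K_h$ satisfying Assumption 2.1 with exponent $h$, such that the following holds. Let $K$ be $K_h$, or let $K$ be the linear or a Gaussian kernel and $h=3$. Then there are $\alpha,\beta,R,c_0>0$ such that, for all $n,N\ge2$ and all $\xi$,
$$\inf_{\hat\pi}\ \sup_{\mathfrak P}\ \mathbb E\|Q^*-Q^{\hat\pi}\|_{1,\xi}\ge c_0\,\Xi.$$
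The infimum is over all procedures that map the batch to a policy.

*Proof.* Deferred to §B.3.

Choose $\kappa$ with $\gamma^\kappa\le n^{-1/2}$ and integrate the tail in Theorem 3.5. The expected loss on $\mathfrak P$ is then $O(\Xi)$, so $\Xi$ is the minimax rate for $h\ne2$. For $h=2$ the lower bound for the linear kernel still applies. It matches whenever $\log n\le N/\log^2N$.

**Phase Transition.** For $h\le1$, the minimax error is $n^{-\rho}+N^{-h/2}$, with one transition at $N\asymp n^{2\rho/h}$. For linear and Gaussian kernels there are three regimes.

1. If $N\lesssim\log n$, the error is of order $1/N$. Further transitions do not help.
2. If $\log n\lesssim N\lesssim n^{2\rho}/\log n$, the error is of order $(N\log n)^{-1/2}$. Both resources help.
3. If $N\gtrsim n^{2\rho}/\log n$, the error is of order $n^{-\rho}$, as if the mean-field states were observed exactly.

The last threshold is the same for every $h>1$. On the instances behind the first two regimes, the rewards and $\nu$ are known. The whole difficulty lies in evaluating the expected maximum at the next state.

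## 4 Limitation and Future Work

Our rates are sharp in $n$ and $N$, apart from the logarithm at $h=2$. We do not optimize the dependence on $\gamma$, $\Phi$ or $A$, and the tuning uses the regularity parameters. The lower bound is for one fixed embedding kernel $k$. Its term $(N\log n)^{-1/2}$ uses random transitions of the population, so deterministic mean-field dynamics may allow a faster rate. Finally, as in Wang et al. (2020), the learned policy is evaluated with access to the exact mean-field state. Acting on a finite survey at deployment adds an error that we do not study.

## A Topological Structures

We give $\mathcal M(\mathcal S)$ the weak topology. Since the kernels are bounded and continuous, $\mathcal H(k)$ and $\mathcal H$ are separable and $\varphi$ is continuous. Every process indexed by $\mathbb B$ below has continuous paths, so its supremum can be taken over a countable dense set. Ties are broken by a fixed measurable rule.

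## B Proof of Main Results

### B.1 Proof of Proposition 3.2

Write $Q_j=Q_{f_j}$ and $e_j=TQ_{j-1}-Q_j$. Let $\pi_j$ and $\pi^*$ be greedy for $Q_j$ and $Q^*$. Put $E^\pi Q(\omega)=\mathbb E[Q(a',p')\mid\omega]$, where $a'\sim\pi(\cdot\mid p')$. Greediness gives
$$\gamma E^{\pi_{j-1}}(Q^*-Q_{j-1})+e_j\le Q^*-Q_j\le\gamma E^{\pi^*}(Q^*-Q_{j-1})+e_j.\tag{B.1}$$
It also gives $(I-\gamma E^{\pi_\kappa})(Q^*-Q^{\pi_\kappa})\le\gamma(E^{\pi^*}-E^{\pi_\kappa})(Q^*-Q_\kappa)$. Hence
$$0\le Q^*-Q^{\pi_\kappa}\le\sum_{i\ge0}\gamma^{i+1}(E^{\pi_\kappa})^i(E^{\pi^*}-E^{\pi_\kappa})(Q^*-Q_\kappa).$$

Unroll the upper bound of (B.1) under $E^{\pi^*}$ and the lower bound under $-E^{\pi_\kappa}$. Each pair $(i,j)$ contributes two terms in which $\ell=i+1+\kappa-j$ transition operators act on $e_j$, with weight $\gamma^\ell$. By Cauchy–Schwarz, each such term has $\xi$-integral at most $\gamma^\ell\chi_\ell\|e_j\|_\nu$. At most $\ell$ pairs share a value of $\ell$. The terms containing $Q^*-Q_0$ sum to at most $4\gamma^{\kappa+1}Q_{\max}/(1-\gamma)$. Assumption 3.1 finishes the proof. ∎

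### B.2 Proof of Theorem 3.4

We use three lemmas, proved in §D.1, §C and §D.2 respectively.

**Lemma B.1 (Empirical Features).** There is $C_1$ such that, for independent agents drawn from any $p$, all $m\ge1$ and all $q\ge1$:

1. Both $\|\boldsymbol\varphi(\hat p_m)-\boldsymbol\varphi(p)\|$ and $\|\mathbf u_m-\boldsymbol\varphi(p)\|$ have $L_q$ norm at most $C_1(q/m)^{\min\{h,1\}/2}$.
2. $\|\mathbb E\boldsymbol\varphi(\hat p_m)-\boldsymbol\varphi(p)\|\le C_1m^{-\min\{h,2\}/2}$ and $\|\mathbb E\mathbf u_m-\boldsymbol\varphi(p)\|\le C_1m^{-h/2}$.

**Lemma B.2 (Debiased Maximum).** Let $h>1$. For suitable $\Theta$ and $\theta$, the blocks use at most $N/2$ agents. Moreover, conditionally on any next state $p'$:

1. $\bigl|\mathbb E[\mathsf m(f[\mathbf w])+\Delta_f]-V_f(p')\bigr|\le C/W$ for all $f\in\mathbb B$.
2. There is a random positive operator $\Gamma$ of finite rank with $\mathbb E\operatorname{tr}\Gamma\le Cn^\iota\log n$ and $|\Delta_f-\Delta_{f'}|^2\le\langle f-f',\Gamma(f-f')\rangle$ for all $f,f'\in\mathbb B$.

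Let $M=\mathcal C+\lambda I$, and let $\mathbb P_n$ be the average over the batch. For one transition, put
$$\zeta_{f,f'}=\tfrac12\varphi(\hat\omega^1)\bigl(y_f-f'(\hat\omega^2)\bigr)+\tfrac12\varphi(\hat\omega^2)\bigl(y_f-f'(\hat\omega^1)\bigr).$$
Expectations of $\zeta_{f,f'}$ are always taken with $f,f'$ held fixed.

**Lemma B.3 (Uniform Deviation).** With probability at least $1-\delta$,
$$Z:=\sup_{f,f'\in\mathbb B}\bigl\|M^{-1/2}(\mathbb P_n-\mathbb E)\zeta_{f,f'}\bigr\|\le C\log(e/\delta)\,\Xi.$$

Write $\bar y_f(\omega)=\mathbb E[y_f\mid\omega]$, and $\bar u(\omega)=\mathbb E[u(\hat\omega^1)\mid\omega]$ for $u\in\mathcal H$. There is $\eta\le C\Xi$ such that, pointwise,
$$|\bar y_f-TQ_f|+|\bar f'-f'|\le\eta,\qquad|\bar u-u|\le\eta\qquad(f,f'\in\mathbb B,\ \|u\|\le2B).\tag{B.2}$$
The bounds on $\bar f'$ and $\bar u$ follow from Lemma B.1(2). The bound on $\bar y_f$ follows from Lemma B.2(1) if $h>1$. If $h\le1$, it follows from Lemma B.1(1), because $\mathsf m$ is 1-Lipschitz.

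Fix $f\in\mathbb B$ and $f^\circ\in\mathcal F(\mathcal C,R)$. Put
$$u=f^+-f^\circ,\qquad d=TQ_f-f^\circ,\qquad X=\|d-u\|_\nu,\qquad\|u\|_M^2=\|u\|_\nu^2+\lambda\|u\|^2.$$
Since $\mathbb B$ is convex and contains $f^\circ$, first-order optimality in (2.3) gives
$$0\le\langle u,\mathbb P_n\zeta_{f,f^+}-\lambda f^+\rangle.$$
This does not require the objective to be convex.

Given $\omega$, the variables $\hat\omega^1$, $\hat\omega^2$ and $y_f$ are independent. Therefore, by (B.2),
$$\langle u,\mathbb E\zeta_{f,f^+}\rangle=\langle\bar u,\bar y_f-\bar f^+\rangle_\nu\le\langle u,d-u\rangle_\nu+\eta\|u\|_\nu+\eta X+\eta^2.$$
Since $c\in[1,2]$, we also have
$$\lambda\|M^{-1/2}f^\circ\|\le R\lambda\sup_{t\ge0}\frac{t^{(c-1)/2}}{(t+\lambda)^{1/2}}\le R\lambda^{c/2}=R\,\Xi.$$
With $E=Z+\eta+R\,\Xi$, the last three displays give
$$\|u\|_M^2\le\langle u,d\rangle_\nu+E\|u\|_M+\eta X+\eta^2.$$
Consequently,
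$$\begin{aligned}X^2&\le\|d\|_\nu^2+\|u\|_M^2-2\langle u,d\rangle_\nu\\&\le\|d\|_\nu^2-\|u\|_M^2+2E\|u\|_M+2\eta X+2\eta^2\le\|d\|_\nu^2+E^2+2\eta X+2\eta^2.\end{aligned}$$
Thus $\|f^+-TQ_f\|_\nu=X\le\|d\|_\nu+E+3\eta$. Clipping $f^+$ does not increase the error, since $|TQ_f|\le Q_{\max}$. Take the infimum over $f^\circ$ and apply Lemma B.3. ∎

### B.3 Proof of Theorem 3.6

**The Embedding Kernel.** Let $\mathcal A=\{+1,-1\}$. Let $\mathcal S$ be the disjoint union of the Cantor space $\mathcal S_1=\{0,1\}^{\mathbb N}$ and the discrete spaces
$$\mathcal S_2=\{1,2,3,4\},\qquad\mathcal S_3=\{\circ,\star\}\sqcup\bigsqcup_{q\ge5\text{ prime}}\mathbb F_q^2.$$
Put $k((a,s),(a',s'))=\mathbf 1\{a=a'\}k_0(s,s')$, where $k_0$ vanishes between different parts. It equals $\frac{32}9\mathbf 1\{s=s'\}$ on $\mathcal S_2$ and $\mathbf 1\{s=s'\}$ on $\mathcal S_3$. On $\mathcal S_1$,
$$k_0(s,s')=\sum_{\ell\ge0}w_\ell\,\mathbf 1\{s,s'\text{ share their first }\ell\text{ digits}\},\qquad w_\ell=(1-2^{1-b})2^{(1-b)\ell}.$$
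The kernel $k_0$ is bounded and continuous. Its RKHS contains the indicators of all cylinders and isolated points, so it is dense in $C_0(\mathcal S)$. Hence $k$ is universal.

**The Kernel $K_h$.** Let $\mathcal P_q^0$ be the polynomials over $\mathbb F_q$ of degree less than $(q-1)/2$. Let $\mathcal P_q^1$ be the monic polynomials of degree $(q-1)/2$. For $\mathsf f\in\mathcal P_q^0\cup\mathcal P_q^1$, define the mean-field state
$$p_{\mathsf f}=\frac12\delta_\star+\frac1{2q}\sum_{t\in\mathbb F_q}\delta_{(t,\mathsf f(t))}.$$
Two distinct such polynomials agree at fewer than $q/2$ points. Hence two distinct states of this form, with primes $q\le q'$, are at distance at least $q^{-1/2}/2$ in $\ell_2(\mathcal S_3)$.

Fix a smooth $\mathsf b:\mathbb R\to[0,1]$ with $\mathsf b(0)=1$ that vanishes on $[1/25,\infty)$. Put
$$G(x)=\sum_q\sum_{\mathsf f\in\mathcal P_q^1}q^{-h/2}\,\mathsf b\bigl(q\|x-p_{\mathsf f}\|^2\bigr),\qquad x\in\ell_2(\mathcal S_3).$$
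The summands have disjoint supports. The function $\mathsf b(\|\cdot\|^2)$ and its first two derivatives are bounded. By scaling, each summand therefore satisfies the expansion in Assumption 2.1 with exponent $h<2$ and a common constant. At most two summands contribute to the remainder at any pair of points, so $G$ satisfies the expansion too.

Let $\mu^{12}_p$ be the $k_0$-embedding of the restriction of $p$ to $\mathcal S_1\cup\mathcal S_2$. Define
$$\Psi(p)=\bigl(p(\circ)+2p(\star),\ p(\star)+G(p|_{\mathcal S_3})\bigr),$$
$$K_h(\mu_{(a,p)},\mu_{(a',p')})=\mathbf 1\{a=a'\}\bigl(\langle\mu_p^{12},\mu_{p'}^{12}\rangle+\Psi(p)\cdot\Psi(p')\bigr).$$
This kernel satisfies Assumption 2.1. It equals the linear kernel on states supported in $\mathcal S_1\cup\mathcal S_2$.

**A Reference Distribution.** Let $\mathcal O_1=\{\delta_s:s\in\mathcal S_1\}$. Let $\mathcal O_2$ be the circle of states
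$$p_\vartheta=\tfrac18(2+\cos\vartheta,\ 2-\cos\vartheta,\ 2+\sin\vartheta,\ 2-\sin\vartheta)\in\mathcal M(\mathcal S_2).$$
Call the four sets $\{a\}\times\mathcal O_i$ components. Let $\nu_0$ give mass $1/4$ to each, spread uniformly, and put $\mathcal C_0=\mathbb E_{\nu_0}[\varphi\otimes\varphi]$. For a cylinder $I\subseteq\mathcal S_1$ of length $|I|$, let $H_I$ be the Haar function equal to $+1$ and $-1$ on the two halves of $I$.

**Lemma B.4 (Spectrum).** For each kernel of the theorem:

1. We have $t_j\asymp j^{-b}$ for $\nu=\nu_0$. The same holds for $\nu=(\nu_0+\nu_1)/2$, uniformly over distributions $\nu_1$ on $\mathcal A\times\mathcal O_2$.
2. Take one of the functions $1$, $\cos\vartheta$, or $2^{-\ell bc/2}\sum_{|I|=\ell}\sigma_IH_I$ with signs $\sigma_I$, on a component where it is defined. Extend it by zero to the other components. The result agrees at every point of the four components with an element of $\mathcal F(\mathcal C_0,C)$ in the range of $\mathcal C_0$.
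3. If $\mathcal C\succeq\mathcal C_0/2$, then $\mathcal F(\mathcal C_0,R)\subseteq\mathcal F(\mathcal C,2R)$.

The proof is in §D.3.

We construct one family of instances for each obstruction. In all of them, rewards take the values $\pm1$, with mean $\bar r=0$ wherever it is not specified. The law of $p'$ depends only on the action. Hence $TQ(a,p)=\bar r(a,p)+\gamma v_a$ for constants $|v_a|\le Q_{\max}$. So the last condition defining $\mathfrak P$ holds, for $R$ large enough, once $\bar r$ and the indicators of the two actions agree $\nu$-almost everywhere with elements of $\mathcal F(\mathcal C,C)$.

In all three families, the law of $\omega_\ell$ for $\ell\ge1$ has $\nu$-density at most 32, which gives $\Phi\le6$. With $V^*=\max_aQ^*(a,\cdot)$, we bound the loss through
$$(Q^*-Q^\pi)(\omega)\ge\gamma\,\mathbb E\Bigl[\sum_a\pi(a\mid p')\bigl(V^*(p')-Q^*(a,p')\bigr)\Bigm|\omega\Bigr],\tag{B.3}$$
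which follows from $Q^\pi\le Q^*$.

**Case 1: the term $n^{-\rho}$.** Take $\nu=\nu_0$, and let $p'$ be uniform on $\mathcal O_1$. Choose $J=2^\ell$ in $[n^{1/(bc+1)},2n^{1/(bc+1)})$ and put $\epsilon=J^{-bc/2}/2$. For signs $\sigma=(\sigma_I)_{|I|=\ell}$, let $\bar r=\epsilon\sum_I\sigma_IH_I$ on $\{+1\}\times\mathcal O_1$. These instances lie in $\mathfrak P$ by Lemma B.4.

On $\mathcal O_1$ the two actions differ in value by $\epsilon$. By (B.3), the loss is at least $\gamma\epsilon J^{-1}\sum_I\mathrm{err}_I$, where $\mathrm{err}_I$ is the average probability of the worse action on $I$. For a fixed policy, flipping $\sigma_I$ replaces $\mathrm{err}_I$ by $1-\mathrm{err}_I$.

The batch laws before and after the flip have Kullback–Leibler divergence at most $n\cdot(4J)^{-1}\cdot4\epsilon^2\le1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. Averaging over $\sigma$ gives an expected loss of at least $\gamma\epsilon/4\ge n^{-\rho}/C$. This argument also applies when the states are observed exactly.

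**Case 2: the terms $N^{-1}$ and $(N\log n)^{-1/2}$.** Put $d=\min\{N,\lceil\log_2(2n)\rceil\}$ and $\epsilon=\frac18\sqrt{d/N}$. There are distributions $\varpi_+,\varpi_-$ on $[-1,1]$ with equal moments up to order $d$ such that
$$g:=\int|u|\,\mathrm d(\varpi_+-\varpi_-)(u)\ge\frac1{Cd}.$$
This is the dual form of Bernstein's theorem on the polynomial approximation of $|u|$ (Lepski et al., 1999; Cai and Low, 2011).

Let $\mathsf P_u$ be uniform on the two states $p_\vartheta$ with $\cos\vartheta=\epsilon u$. Put
$$\Pi_\pm=\tfrac12\mathsf P_0+\tfrac12\int\mathsf P_u\,\mathrm d\varpi_\pm(u),\qquad\nu=\tfrac12\nu_0+\tfrac14\operatorname{Unif}(\mathcal A)\otimes(\Pi_++\Pi_-),\qquad\bar r(a,p_\vartheta)=a\cos\vartheta.$$
In the instance $\sigma\in\{\pm1\}$, action $a$ leads to $p'\sim\Pi_{a\sigma}$. Both instances lie in $\mathfrak P$ by Lemma B.4.

*The optimal actions differ.* Write $Q^*(a,p_\vartheta)=a\cos\vartheta+\gamma v_a$ with $v_a=\int V^*\mathrm d\Pi_{a\sigma}$, and put $x=\gamma(v_{+1}-v_{-1})/2$. Then $V^*(p_\vartheta)$ equals $|\cos\vartheta+x|$ plus a constant. Hence
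$$x=\frac{\gamma\sigma}4\int|\epsilon u+x|\,\mathrm d(\varpi_+-\varpi_-)(u),\qquad\text{so}\qquad\Bigl|x-\frac{\gamma\sigma\epsilon g}4\Bigr|\le\frac{|x|}2.$$
It follows that $\sigma x\ge\gamma\epsilon g/6$. Where $\cos\vartheta=0$, action $-\sigma$ thus loses at least $\gamma\epsilon g/3$. By (B.3), the loss is at least
$$\frac{\gamma^2\epsilon g}6\int\hat\pi(-\sigma\mid p)\,\mathrm d\mathsf P_0(p).\tag{B.4}$$

*The batches are close.* For complex $|z|\le1/2$ and the principal square root, define
$$p_z^\pm=\tfrac18\bigl(2+z,\ 2-z,\ 2\pm\sqrt{1-z^2},\ 2\mp\sqrt{1-z^2}\bigr),\qquad\mathsf L(z)=\tfrac12(p_z^+)^{\otimes N}+\tfrac12(p_z^-)^{\otimes N}.$$
Odd powers of the root cancel, so $\mathsf L(z)=\sum_{j\le N}\mathsf L_jz^j$ is a polynomial. The law of $N$ agents from a state drawn from $\mathsf P_u$ is $\mathsf L(\epsilon u)$.

The function $p_z^\pm/p_0^\pm-1$ has modulus at most $|z|$ and mean zero under $p_0^\pm$. Cauchy–Schwarz gives $\|p_z^\pm\|_1\le(1+|z|^2)^{1/2}$, and so $\|\mathsf L(z)\|_1\le e^{N|z|^2/2}$. Cauchy's estimate on $|z|=4\epsilon$ yields $\|\mathsf L_j\|_1\le e^{d/8}(4\epsilon)^{-j}$. Therefore
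$$\Bigl\|\int\mathsf L(\epsilon u)\,\mathrm d(\varpi_+-\varpi_-)(u)\Bigr\|_1\le2e^{d/8}\sum_{d<j\le N}4^{-j}.$$
This is zero if $d=N$, and at most $2^{-d}\le1/(2n)$ otherwise.

The two instances differ only in the next state, so their batch laws are within total variation distance $1/2$. Averaging (B.4) over $\sigma$ gives an expected loss of at least
$$\frac{\gamma^2\epsilon g}{24}\ge\frac1{C\sqrt{Nd}}\ge\frac1C\Bigl(\frac1N+\frac1{\sqrt{N\log n}}\Bigr).$$

**Case 3: the term $N^{-h/2}$ for $K_h$.** Choose a prime $q\in(2N,4N)$ and put $\epsilon=q^{-h/2}$. Let $\mathsf U_i$ be uniform on $\{p_{\mathsf f}:\mathsf f\in\mathcal P_q^i\}$, and call $i$ the class of such a state. Then $\Psi=(1,\frac12+i\epsilon)$ on class $i$. Let $\mathsf U_\circ$ be the point mass at the state $\delta_\circ$, where $\Psi=(1,0)$.

Put $\mathsf t_+=1/4$, $\mathsf t_-=3/4$ and $u_\sigma=1/(2+4\mathsf t_\sigma\epsilon)$. The instance $\sigma\in\{\pm1\}$ has $p'\sim\mathsf U_0$ and
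$$\nu=\tfrac12\nu_0+\tfrac14\operatorname{Unif}(\mathcal A)\otimes\bigl(\mathsf U_\circ+(1-\mathsf t_\sigma)\mathsf U_0+\mathsf t_\sigma\mathsf U_1\bigr),$$
$$\bar r(+1,p)=u_\sigma\Psi_2(p),\qquad\bar r(-1,p)=(u_++u_-)/4.$$

The operator $\mathcal C$ is the orthogonal sum of $\mathcal C_0/2$ and an operator on the four $\Psi$-coordinates, two for each action. The latter has eigenvalues between positive absolute constants. Indeed, $\Psi$ is bounded, and for each action the values $(1,0)$ and $(1,\frac12)$ both have probability at least $1/32$. So $t_j\asymp j^{-b}$, and each $\Psi$-coordinate lies in $\mathcal F(\mathcal C,C)$. On the support of $\nu$, the indicator of an action is the sum of its $\Psi_1$-coordinate and two component indicators. By Lemma B.4, both instances lie in $\mathfrak P$.

By Lagrange interpolation, a uniform polynomial from either class takes independent uniform values at any $N\le(q-1)/2$ distinct points (Joffe, 1974). Hence $N$ sampled agents have the same law in both classes. Given the action and that the state belongs to one of the classes, the agents are therefore independent of the reward. For action $+1$, that reward has mean $u_\sigma(\frac12+\mathsf t_\sigma\epsilon)=\frac14$ in both instances. On the rest of the support $\Psi_2=0$. The two batch laws are thus identical.

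On class 0, action $\sigma$ is better by $(u_+-u_-)/4\ge\epsilon/30$. By (B.3), the average loss over the two instances is at least $\gamma\epsilon/60\ge N^{-h/2}/C$.

The largest of the applicable bounds is at least $c_0\Xi$. ∎

## C Proof of Lemma B.2

We condition on $p'$ and set $\Theta=8eBC_1$. The constant $\theta\le\min\{1,1/\Theta\}$ must meet three smallness conditions below. The constants $C$ in those conditions do not depend on $\theta$.

Put $Y=\|\mathbf w-\boldsymbol\varphi(p')\|$. Lemma B.1 and (3.2) give, for $q\ge1$ and $t\ge0$,
$$\|Y\|_{L_q}\le C\sqrt{q/N},\qquad\mathbb Ee^{tY}\le2e^{Ct^2/N},\qquad Wm_0^{-1/2}\le\theta D.\tag{C.1}$$
The second bound is the usual sub-Gaussian consequence of the first.

**Bounding the Number of Agents.** Level 0 uses $2m_0J_0\le N/4$ agents. For $\ell\ge1$, we have $J_\ell=0$ unless $m_\ell\le(\Theta W)^{2/h}$. The higher levels thus use at most
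$$2\Theta W\sum_{\ell\ge1:\ m_\ell\le(\Theta W)^{2/h}}m_\ell^{1-h/2}$$
agents. This is at most $C(\Theta W)^{2/h}$ for $h<2$, at most $C\Theta W\log N$ for $h=2$, and at most $C\Theta W$ for $h>2$. Since $W\le\theta/\varepsilon_N$, each bound is at most $C\Theta\theta N$, which is at most $N/4$ for small $\theta$.

By (C.1), the number of increments is $\sum_\ell J_\ell\le CD\le C\log n$.

**Bounding the Derivatives of $F$.** Each coordinate of $U$ has second moment $3/4$ and a characteristic function supported in $[-4,4]$. So $F$ is bounded and 1-Lipschitz, $\|F-\mathsf m\|_\infty\le4A/W$, and the Fourier transform of $F$ is supported in the ball of radius $W$.

Bernstein's inequality states that $\|\partial_vG\|_\infty\le W|v|\|G\|_\infty$ for every bounded $G$ with Fourier support in that ball (Nikol'skii, 1975). Applying it repeatedly to $\partial_{v_1}F$ gives
$$\|\partial_{v_1}\cdots\partial_{v_j}F\|_\infty\le W^{j-1}|v_1|\cdots|v_j|\qquad(j\ge1).\tag{C.2}$$

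**Bounding the Bias of $\hat F_f$.** Put $d_0=f[\mathbb E\mathbf u_{m_0}-\mathbf w]$ and $d_\ell=f[\mathbb E\mathbf u_{m_\ell}-\mathbb E\mathbf u_{m_{\ell-1}}]$ for $\ell\ge1$. These vectors are defined even when $J_\ell=0$. Given $\mathbf w$, the increments are independent, and (2.2) is affine in each of them. Hence, for every large $\bar\ell$,
$$\mathbb E[\hat F_f\mid\mathbf w]=\Bigl[\Bigl(\prod_{\ell\le\bar\ell}\sum_{j\le J_\ell}\frac{\partial_{d_\ell}^j}{j!}\Bigr)F\Bigr](f[\mathbf w]).$$
By Taylor's formula, the $\ell$-th factor equals $S_\ell+R_\ell$, where
$$S_\ell G=G(\cdot+d_\ell),\qquad R_\ell G=-\int_0^1\frac{(1-t)^{J_\ell}}{J_\ell!}\bigl(\partial_{d_\ell}^{J_\ell+1}G\bigr)(\cdot+td_\ell)\,\mathrm dt.$$

These operators commute. Expand the product, and put $\mathsf r_\ell=(W|d_\ell|)^{J_\ell+1}/(J_\ell+1)!$. By (C.2), the term with remainders at a nonempty set $I$ of levels is at most $W^{-1}\prod_{\ell\in I}\mathsf r_\ell$ in absolute value. The term with no remainder is $F(f[\mathbb E\mathbf u_{m_{\bar\ell}}])$, which tends to $F(f[\boldsymbol\varphi(p')])$ as $\bar\ell\to\infty$. Thus
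$$\bigl|\mathbb E[\hat F_f\mid\mathbf w]-F(f[\boldsymbol\varphi(p')])\bigr|\le\frac{1+\mathsf r_0}W\exp\Bigl(\sum_{\ell\ge1}\mathsf r_\ell\Bigr).$$

For $\ell\ge1$, put $x_\ell=\Theta Wm_\ell^{-h/2}$, so that $J_\ell=\lfloor x_\ell\rfloor$. Lemma B.1(2) gives $W|d_\ell|\le4BC_1Wm_\ell^{-h/2}=x_\ell/(2e)$. Using $j!\ge(j/e)^j$, we obtain
$$\mathsf r_\ell\le\Bigl(\frac{x_\ell}{2(J_\ell+1)}\Bigr)^{J_\ell+1}\le\min\{x_\ell,2^{-x_\ell}\}.$$
The sequence $x_\ell$ is geometric with ratio at most $2^{-1/2}$, so $\sum_{\ell\ge1}\mathsf r_\ell\le C$.

For level 0, put $q=J_0+1\ge D/16$. We have $|d_0|\le B(Y+C_1m_0^{-1/2})$. By (C.1), the $L_q$ norm of $W|d_0|$ is at most $C\theta(\sqrt{qD}+D)\le C\theta q$. Hence $\mathbb E\mathsf r_0\le(Ce\theta)^q\le1$ for small $\theta$. Together with $\|F-\mathsf m\|_\infty\le4A/W$, these bounds give
$$|\mathbb E\hat F_f-V_f(p')|\le C/W.\tag{C.3}$$

**Bounding the Effect of Clipping.** Define
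$$\Lambda=\prod_{\ell\ge0}\sum_{j=0}^{J_\ell}\frac{(2BW)^j}{j!}\prod_{i=1}^j\|\mathbf v_{\ell,i}\|\ \ge1.$$
Given $\mathbf w$, the $L_2$ norm of $\|\mathbf v_{\ell,i}\|$ is at most $Y+Cm_0^{-1/2}$ for $\ell=0$, and at most $Cm_\ell^{-1/2}$ for $\ell\ge1$. Minkowski's inequality, conditional independence and (C.1) give, for small $\theta$,
$$\mathbb E\Lambda^2\le\mathbb E\exp\bigl(4BW(Y+Cm_0^{-1/2})\bigr)\le2e^{C\theta D}\le2n^\iota.\tag{C.4}$$

By (C.2), $|\hat F_f-\mathsf m(f[\mathbf w])|\le(\Lambda+4A)/W$. Since $|x-[x]_\tau|\le x^2/\tau$, clipping changes the mean by at most $Cn^\iota/(W^2\tau)=C/W$. With (C.3), this proves part 1.

**Bounding the Dependence on $f$.** For $g\in\mathcal H$, put
$$|g|_*^2=|g[\mathbf w]|^2+\sum_{\ell,i}\frac{|g[\mathbf v_{\ell,i}]|^2}{\|\mathbf v_{\ell,i}\|^2},$$
omitting zero increments. This quadratic form has finite rank and trace at most $A\varsigma+C\log n$.

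Consider a derivative of total order $j$ in the expansion of (2.2), with increments $\mathbf v_1,\dots,\mathbf v_j$. Replace $f$ by $f'$, first in the base point and then in one direction at a time. By (C.2) and $BW\ge1$, the derivative changes by at most
$$\bigl((BW)^j+j(BW)^{j-1}\bigr)\prod_{i\le j}\|\mathbf v_i\|\cdot|f-f'|_*\le(2BW)^j\prod_{i\le j}\|\mathbf v_i\|\cdot|f-f'|_*.$$
Summing gives $|\hat F_f-\hat F_{f'}|\le\Lambda|f-f'|_*$. Both $\mathsf m$ and clipping are 1-Lipschitz, so $|\Delta_f-\Delta_{f'}|\le2\Lambda|f-f'|_*$. Let $\Gamma$ be the operator of the form $4\Lambda^2|\cdot|_*^2$. Part 2 now follows from (C.4). ∎

## D Proof of Supporting Lemmas

### D.1 Proof of Lemma B.1

It suffices to treat one action $a$. Let $x=\mu_{(a,p)}$ and $\hat x=\mu_{(a,\hat p_m)}$. Then $\hat x-x$ is an average of $m$ independent centered vectors $X_j$ of norm at most $2\sqrt\varsigma$. Its expected squared norm is at most $C/m$. McDiarmid's inequality then shows that $\|\hat x-x\|$ has $L_q$ norm at most $C\sqrt{q/m}$. On the bounded set $\mathcal X_a$, Assumption 2.1 makes the feature map Hölder with exponent $\min\{h,1\}$. Part 1 follows.

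Now take expectations in Assumption 2.1. The linear term has mean zero, and the remainder contributes $O(m^{-h/2})$. The quadratic term is present only for $h>2$, and its mean is $m^{-1}\mathbb E\,\mathsf D_x^2[X_1,X_1]$. This is $O(1/m)$, and it cancels in $\mathbb E\mathbf u_m$. Part 2 follows. ∎

### D.2 Proof of Lemma B.3

We first bound a vector-valued Rademacher average. We use the comparison of Rademacher with Gaussian averages, the Sudakov–Fernique inequality, Sudakov minoration and Gaussian concentration (Ledoux and Talagrand, 1991).

**Lemma D.1.** Fix $\mathsf x_1,\dots,\mathsf x_n\in\mathcal H$ and put $\hat\Sigma=n^{-1}\sum_i\mathsf x_i\otimes\mathsf x_i$. Suppose that $G_i:\mathbb B\to\mathbb R$ satisfy $|G_i(f)-G_i(f')|^2\le\langle f-f',\Gamma_i(f-f')\rangle$ for positive operators $\Gamma_i$ of finite rank, with average $\bar\Gamma$. For independent uniform signs $\sigma_i$, let
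$$\mathcal R=\mathbb E\sup_{f\in\mathbb B}\Bigl\|\frac1n\sum_i\sigma_iG_i(f)\,\mathsf x_i\Bigr\|.$$

1. If $G_i(0)=0$ and $\operatorname{tr}\Gamma_i\le s$ for all $i$, then $\mathcal R\le CB(s\operatorname{tr}\hat\Sigma/n)^{1/2}$.
2. If $|G_i|\le\tau$ for all $i$, then $\mathcal R\le C\tau(\operatorname{tr}\hat\Sigma/n)^{1/2}+C(\tau B\|\hat\Sigma\|)^{1/2}(\operatorname{tr}\bar\Gamma/n)^{1/4}$.

*Proof.* At the cost of a constant, replace the signs by standard Gaussians $g_i$.

For part 1, fix real weights $a_i$. The process $\sum_ig_ia_iG_i(f)$ vanishes at $f=0$. Its increments are dominated in $L_2$ by those of $\langle f,\mathcal G\rangle$, where $\mathcal G$ is centered Gaussian with covariance $\sum_ia_i^2\Gamma_i$. Symmetry and the Sudakov–Fernique inequality give
$$\mathbb E\sup_f\Bigl|\sum_ig_ia_iG_i(f)\Bigr|\le2B\Bigl(s\sum_ia_i^2\Bigr)^{1/2}.$$
Let $\mathcal N$ be an independent standard Gaussian vector in the span of the $\mathsf x_i$. On that span, $\|v\|=\sqrt{\pi/2}\,\mathbb E|\langle\mathcal N,v\rangle|$. Apply the display with $a_i=\langle\mathcal N,\mathsf x_i\rangle/n$ and average over $\mathcal N$.

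For part 2, Sudakov minoration gives an $\epsilon$-net of $\mathbb B$ in the seminorm $\|\bar\Gamma^{1/2}\cdot\|$ with log-cardinality $H\le CB^2\operatorname{tr}\bar\Gamma/\epsilon^2$. For all real $a_i$,
$$\Bigl\|\frac1n\sum_ia_i\mathsf x_i\Bigr\|\le\|\hat\Sigma\|^{1/2}\Bigl(\frac1n\sum_ia_i^2\Bigr)^{1/2}.\tag{D.1}$$
Here we move $f$ to the net before replacing the signs. By (D.1), this costs at most $\|\hat\Sigma\|^{1/2}\epsilon$.

At a net point, the norm of the Gaussian sum has mean at most $\tau(\operatorname{tr}\hat\Sigma/n)^{1/2}$. By (D.1), it is Lipschitz in $(g_i)$ with constant $\tau(\|\hat\Sigma\|/n)^{1/2}$. Gaussian concentration gives
$$\mathcal R\le\|\hat\Sigma\|^{1/2}\epsilon+C\tau(\operatorname{tr}\hat\Sigma/n)^{1/2}+C\tau(\|\hat\Sigma\|H/n)^{1/2}.$$
Choose $\epsilon^2=\tau B(\operatorname{tr}\bar\Gamma/n)^{1/2}$. ∎

We now prove Lemma B.3, reading $\tau=0$ when $h\le1$. Put $\mathsf x=M^{-1/2}\varphi(\hat\omega^1)$. The choice of $\lambda$ gives $\lambda\ge\Xi^2\ge n^{-2\rho}$ and $\lambda\ge n^{-b/(bc+1)}$. By Lemma B.1 and Assumption 3.3,
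$$\mathbb E\|\varphi(\hat\omega^1)-\varphi(\omega)\|^2\le CN^{-\min\{h,1\}}\le C\lambda\log n,\qquad\operatorname{tr}(M^{-1}\mathcal C)\le C\lambda^{-1/b}\le Cn^{1-2\rho}.$$
Therefore
$$\|\mathsf x\|^2\le Cn^{2\rho},\qquad\mathbb E\|\mathsf x\|^2\le Cn^{1-2\rho},\qquad\|\mathbb E[\mathsf x\otimes\mathsf x]\|\le C\log n.\tag{D.2}$$
The expected squared Hilbert–Schmidt norm of $\hat\Sigma-\mathbb E\hat\Sigma$ is at most $\mathbb E\|\mathsf x\|^4/n\le C$. Hence $\mathbb E\|\hat\Sigma\|\le C\log n$.

The two summands of $\zeta_{f,f'}$ have the same law, so symmetrization gives
$$\mathbb EZ\le2\,\mathbb E\sup_{f,f'}\Bigl\|\frac1n\sum_i\sigma_i\bigl(r_i+\gamma\,\mathsf m(f[\mathbf w_i])-f'(\hat\omega_i^2)+\gamma\Delta_{f,i}\bigr)\mathsf x_i\Bigr\|.$$
The reward term contributes at most $Cn^{-\rho}$ by (D.2). So do the next two terms, by Lemma D.1(1) with $s=A\varsigma$.

The last term is present only for $h>1$. By Lemma D.1(2), Lemma B.2(2) and Hölder's inequality, it contributes at most
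$$C\tau n^{-\rho}+C(\tau\log n)^{1/2}(n^{\iota-1}\log n)^{1/4}=\frac{Cn^{\iota-\rho}}W+C\Bigl(\frac{n^{-\rho}}W\Bigr)^{1/2}n^{-\iota/4}(\log n)^{3/4}.$$
Here we used $\tau=n^\iota/W$ and $4\iota=1-2\rho$. Since $0<\iota<\rho$ and $1/W\le C\Xi$, this is at most $C\Xi$. Thus $\mathbb EZ\le C\Xi$.

Finally, we use the inequality of Bousquet (2002). For a countable class of functions bounded by $b_0$ and with variances at most $v_0$, the supremum of $\mathbb P_n-\mathbb E$ is, with probability at least $1-e^{-t}$, at most twice its mean plus $C(\sqrt{v_0t/n}+b_0t/n)$.

Apply this to $\langle u,M^{-1/2}\zeta_{f,f'}\rangle$ with $\|u\|\le1$ and $t=\log(e/\delta)$. By (D.2), we may take $b_0=C(1+\tau)n^\rho$ and $v_0=C(1+\tau)^2\log n$. Since $\rho<1/2$, the added term is at most $Ct(1+\tau)n^{-\rho}\le Ct\,\Xi$. ∎

### D.3 Proof of Lemma B.4

On the four components, all mean embeddings have norm one, and embeddings from different components are orthogonal. There we have $K(x,y)=\mathsf k(\langle x,y\rangle)$, with $\mathsf k(t)=t$ or $\mathsf k(t)=e^{2(t-1)/\sigma_0^2}$. So $K-\mathsf k(0)$ vanishes between different components. We diagonalize the integral operator of $K$ on $L_2(\nu_0)$, whose nonzero eigenvalues are those of $\mathcal C_0$.

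- On $\{a\}\times\mathcal O_1$, the kernel $K-\mathsf k(0)$ has the same form as $k_0$. Its weights are the increments $w_\ell'$ of $\mathsf k$ along the partial sums of $(w_\ell)$. We have $w'_\ell\asymp w_\ell$, because $\mathsf k'\asymp1$ on $[0,1]$. Each of the $2^\ell$ functions $H_I$ with $|I|=\ell$ is thus an eigenfunction, with eigenvalue $\frac14\sum_{l>\ell}w_l'2^{-l}\asymp2^{-b\ell}$.
- On $\{a\}\times\mathcal O_2$, the inner product of embeddings is $(8+\cos(\vartheta-\vartheta'))/9$. Hence $K-\mathsf k(0)=\sum_{j\ge0}\mathsf a_j\cos j(\vartheta-\vartheta')$. Here $\mathsf a_0,\mathsf a_1>0$ and $0\le\mathsf a_j\le Ce^{-j}$, since $\mathsf k$ is entire with nonnegative Taylor coefficients and $\mathsf k'(0)>0$. The Fourier modes of frequency $j\ge1$ have eigenvalue $\mathsf a_j/8$.
- The four component indicators span an invariant subspace. On it, the operator is a positive diagonal matrix plus a positive semidefinite one.

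These functions form a complete system, so $t_j\asymp j^{-b}$ for $\nu_0$.

On $\mathcal A\times\mathcal O_2$, truncating the Fourier series writes $K$ as a kernel of rank at most $4j+3$ plus a positive kernel with diagonal at most $Ce^{-j}$. So for any $\nu_1$, the $(4j+4)$-th eigenvalue of its operator is at most $Ce^{-j}$. Weyl's inequalities give part 1.

Let $e_j$ be $L_2(\nu_0)$-orthonormal eigenfunctions from the list above, with eigenvalues $t_j>0$. Their eigenvalue equations hold at every point of the components. Hence $\tilde e_j=t_j^{-1}\int\varphi\,e_j\,\mathrm d\nu_0$ extends $e_j$. These extensions are orthogonal in $\mathcal H$, with $\mathcal C_0\tilde e_j=t_j\tilde e_j$ and $\|\tilde e_j\|^2=1/t_j$. A finite sum $\sum_jx_j\tilde e_j$ therefore equals $\mathcal C_0^{(c-1)/2}g$ with $\|g\|^2=\sum_jt_j^{-c}x_j^2$. This is at most $C$ for each function in part 2.

For part 3, the map $t\mapsto t^{c-1}$ is operator monotone, so $\mathcal C_0^{c-1}\preceq2\,\mathcal C^{c-1}$. The factorization lemma of Douglas (1966) then gives $\mathcal C_0^{(c-1)/2}=\mathcal C^{(c-1)/2}S$ for an operator $S$ with $\|S\|\le\sqrt2$. ∎
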